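# TEMPORAL CAUSAL DISCOVERY WITH MANY HIDDEN SERIES: THE POLYNOMIAL-TIME ERROR EXPONENT UNDER SPARSE LPN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Even a panel of millions of time series leaves some drivers unobserved, and one unobserved driver can confound every pair. This paper asks how many errors causal discovery must make when $N$ series are observed and $h$ are hidden. It considers nonlinear systems with lagged effects only, Lipschitz mechanisms, a uniform noise floor and bounded conditional second moments. Each observed series has a bounded number of parents, at most $c\ge2$ of them hidden. Hidden series may have any number of parents and children. For every fixed $\delta>0$, a polynomial-time algorithm reads one trajectory of length $O(\log N)$ and, with high probability, reports $O(h^{c/2+\delta})$ false edges. Among edges of constant strength whose source has bounded out-degree, it misses $O(h^{c/2+\delta})$. Neither bound depends on $N$. The exponent $c/2$ cannot be lowered by any method based on marginals of bounded order. Under the hypothesis that sparse learning parity with noise (LPN) is hard, it cannot be lowered by any polynomial-time algorithm. On the binary systems behind these lower bounds, exhaustive search makes only $O(h)$ errors, so for $c\ge3$ the obstacle is computational. The constants are very large, and the results concern complexity rather than practice.

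## 1 INTRODUCTION

Temporal causal discovery has recently been run on millions of series at once, with VL-PCMCI (Anonymous, 2026). One reason to work at that scale is that a series left out of an analysis may be a common cause of two series left in. For linear systems and an idealized test, Proposition 1 of that work shows that false edges among fixed targets can only disappear as more series are observed. None remain once all parents of the targets are observed. Real panels stop short of that endpoint, which raises a quantitative question: what can be guaranteed when $h$ series, possibly a power of $N$, remain hidden?

Separating sets give no guarantee. If one autocorrelated hidden series drives all the others, no set of observed variables d-separates any lagged pair. A large panel does offer another remedy, because the other children of a hidden series carry information about its value. Existing methods use this remedy when the confounding has low-rank or pervasive factor structure, or when the joint hidden state takes few values (Section 6). Those conditions exclude general nonlinear interactions among many hidden series.

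This paper treats that case. The answer depends on $c$, the largest number of hidden parents of one observed series. In polynomial time the number of errors can be held near $h^{c/2}$, however many pairs are confounded. Under a standard hardness hypothesis, no smaller power of $h$ is attainable.

The paper makes three contributions.

1. **An algorithm for many hidden series.** For sparse, noisy, Lipschitz systems (Assumption 1), it makes $O(h^{c/2+\delta})$ errors from $O(\log N)$ time points (Theorem 1). Errors are false edges and missed *visible* edges, meaning edges of constant strength from sources of bounded out-degree. No faithfulness, genericity, incoherence or mixing condition is assumed.
2. **Witnesses of constant size.** Among sufficiently many bounded variables, each correlated with a product of $c$ out of $r$ bounded hidden ones, a constant number have a product whose mean is bounded away from zero. A multiple of $r^{c/2+\delta}$ variables suffices (Theorem 2). Related results in constraint refutation use logarithmic order and polynomially small tolerance.
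3. **Matching lower bounds.** The exponent $c/2$ is optimal for methods of bounded order and, under sparse LPN, for all polynomial-time algorithms (Theorem 3).

## 2 Temporal causal discovery with hidden series

A system has $N$ observed series $X^1,\dots,X^N$ and $h\ge1$ hidden series. The data are the observed values at times $1,\dots,T$. Each series $u$ has a set $\mathcal P_u$ of parents, which are values of observed or hidden series at lags $1,\dots,L$.

A *source* is a pair $v=(i,\tau)$ of an observed series and a lag, so there are $n=NL$ sources. Let $O_j$ be the set of sources in $\mathcal P_j$. The goal is to estimate the direct edges between observed series,

$$E^\star=\{(v,j): 1\le j\le N,\ v\in O_j\}. \tag{1}$$

**Identifiability setting.** As in PCMCI (Runge et al., 2019), all effects are lagged. Causal sufficiency is dropped, and the hidden series may be the most influential ones in the system. Exact recovery is then impossible in general (Theorem 3(i)), so performance is measured by the number of wrong edges.

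## 3 MBI: MASK, BORROW, INTERSECT

The algorithm, MBI, cuts the start of the trajectory into $m=O(\log N)$ disjoint windows of $L+1$ time points. It records two kinds of *features* in each window, whose last time is denoted by $t$.

- For each source $v=(i,\tau)$, it records $X^i_{t-\tau}$ rounded to one of $q$ values. A source is identified with its feature.
- For each target $j$, it records a bit $y_j$, drawn independently with mean $\phi(X^j_t)$. Here $\phi:\mathbb R\to[0,1]$ is a fixed measurable readout. For binary series one takes $y_j=X^j_t$.

For a set $W$ of features not containing $y_j$, the *empirical risk* $\hat\rho_j(W)$ is the least mean squared error, over the $m$ windows, of any function of $W$ as a predictor of $y_j$.

### 3.1 RANDOM MASKING

A *mask* $S$ keeps each source independently with probability $1/2$. For a target $j$ and a non-parent $v$, a constant fraction of masks keep all of $O_j$ and drop $v$. Under these masks, $j$ must be predicted without $v$.

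### 3.2 BORROWING PASSES

Under each mask, every target maintains a predictor set $W_j$, initially empty. An *extension* of $W_j$ is a set

$$W'=U\ \cup\ \bigcup_{l\in J}W_l\ \cup\ \{y_l: l\in J,\ l\ne j\}, \tag{2}$$

where $J$ is a set of at most $4\ell$ targets with $\max J=j$, and $U\subseteq S$ has at most $4\ell k$ elements. Here $k$ bounds the in-degree and $\ell=\lceil c/\delta\rceil$.

A target thus borrows the present values and the predictor sets of a few other targets. These present values are not causes of $y_j$. They serve as measurements of the hidden series.

### 3.3 INTERSECTION

A source is reported as a parent of $j$ if it belongs to every predictor set whose risk is nearly the best.

**Algorithm 1** MBI (constants in Section A)

```
for each of μ independent masks S do                    ▷ Stage 1: masking
    W_j ← ∅ for every target j
    for pass 1, …, R do                                 ▷ Stage 2: borrowing
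        for all j simultaneously:
            replace W_j by an extension (2) of least empirical risk
    W_j(S) ← W_j for every j
for each target j do                                    ▷ Stage 3: intersection
    retain the masks S whose risk ρ̂_j(W_j(S)) is within 2ε of the least
    report (v, j) if v ∈ W_j(S) for every retained S
```

### 3.4 SCALING ANALYSIS

There are $O(\log N)$ masks and a constant number of passes. Each pass evaluates $O(N^{4\ell(k+1)})$ sets of constant size on $O(\log N)$ windows. The exponent of $N$ depends on $k$, $c$ and $\delta$ only. It does not depend on $h$, the noise floor or the edge strength.

## 4 When is discovery reliable without causal sufficiency?

**Assumption 1 (Sparse noisy system).** The series are real-valued, with arbitrary initial values, and satisfy the following.

- (a) *Lagged mechanisms.* Given the past, the $N+h$ values at time $t$ are independent. The law of series $u$ is a fixed kernel $Q_u$ evaluated at its parents.
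- (b) *Sparsity.* Each observed series has at most $k$ parents, at most $c$ of them hidden, where $c\ge2$.
- (c) *Noise floor.* There are $\eta>0$ and a probability measure $\nu$ with $Q_u\ge\eta\nu$ for every series and all parent values. The second moment of $Q_u$ is always at most $B^2$.
- (d) *Regularity.* For each observed $j$, the conditional mean $f_j=\int\phi\,dQ_j$ extends to a function $\mathbb R^{|\mathcal P_j|}\to[0,1]$ that is $B$-Lipschitz in the maximum norm.

Conditions (c) and (d) hold for arbitrary mechanisms on a finite alphabet with transition probabilities bounded below. They also hold for uniformly bounded Lipschitz mechanisms with additive standard Gaussian noise and a Lipschitz readout. Feedback from observed to hidden series is allowed.

**Definition 1 (Visible edges and errors).** The *strength* of an edge $(v,j)$ is $\mathbb E\operatorname{Var}(f_j\mid\text{all parents but }v)$, computed with independent parents of law $\nu$. Fix $\beta\in(0,1]$ and $d\ge1$. An edge is *visible* if its strength is at least $\beta^2$ and its source series has at most $d$ outgoing edges, counting those into hidden series. For an estimate $\hat E$, let $\operatorname{err}(\hat E)$ be the number of false edges plus the number of visible edges missed.

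Some restriction on out-degree is needed to count missed edges. Let $X$ be an observed series of fair bits and $Z$ an independent hidden one. Any number of noisy copies of $X_{t-1}\oplus Z_{t-1}$ have the same joint law with $X$ as noisy copies of $Z_{t-1}$. One hidden series can therefore conceal all the edges of an observed hub.

### 4.1 The error bound

**Theorem 1 (Errors under hidden confounding; proof in Section B.4).** *Let Assumption 1 hold, and let $\delta\in(0,1]$ and $\alpha\in(0,1/2)$. There is a constant $C$, depending only on $k,c,L,\eta,B,\beta,d,\delta$, such that if $T\ge C\log(N/\alpha)$, then with probability at least $1-\alpha$ the output of MBI satisfies*

$$\operatorname{err}(\hat E)\le C\,h^{c/2+\delta}.$$

*MBI uses at most $CN^{4(k+1)\lceil c/\delta\rceil}\log^2(N/\alpha)$ operations and needs neither $h$ nor $\nu$.*

The bound is simultaneous over the graph, and the same data are used to select the predictor sets and to compare them. The system may also contain weak edges and observed hubs. Their edges may be missed, but the bound on false edges still holds.

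The proof shows that a visible parent cannot be replaced by other features, because it carries noise of its own. It then shows that, for all but $O(h^{c/2+\delta})$ targets, every non-parent can be replaced. The second step must reconstruct the effect of the hidden parents from a constant number of features, with no knowledge of the hidden graph or the mechanisms.

### 4.2 Short witnesses

If a target is poorly predicted, its residual correlates with some function of its parents, at most $c$ of which are hidden. The next theorem says that many such residuals cannot look independent of one another.

**Theorem 2 (Short witnesses; proof in Section B.2).** *Let $c\ge2$ and $\delta,\gamma\in(0,1]$. Put $\ell=\lceil c/\delta\rceil$ and $\lambda=\frac12(\gamma^2/2)^{2\ell}$. There is $K=K(c,\delta,\gamma)$ with the following property. Let $\xi_1,\dots,\xi_M$ and $\zeta_1,\dots,\zeta_r$ be random variables in $[-1,1]$ with any joint law. Suppose each $j$ has a tuple $a(j)\in[r]^c$ such that*

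$$\mathbb E\Big[\xi_j\prod_{i=1}^c\zeta_{a_i(j)}\Big]\ge\gamma .$$

*If $M\ge Kr^{c/2+\delta}$, then some nonempty set $J$ of at most $4\ell$ indices has $\mathbb E\prod_{j\in J}\xi_j\ge\lambda$.*

Neither $\ell$ nor $\lambda$ depends on $r$. Constant size lets MBI find the witness in polynomial time, and constant mean lets it detect the witness from $O(\log N)$ windows. The last target in $J$ then improves its prediction by borrowing from the others.

## 5 Limits of reliability

### 5.1 Counterfeit edges

Let $\mathcal B$ be the class of binary systems that satisfy Assumption 1 with $k=c$, $L=2$, $\eta=1/2$, $B=1$, uniform $\nu$ and $y_j=X^j_t$, and whose edges are all visible with $\beta=1/8$ and $d=1$.

A method has *order* $w$ if its output is a possibly random function of the exact joint laws of all $w$-tuples of observed variables. This includes every method whose inputs are population correlations and perfect conditional-independence tests with at most $w-2$ conditions.

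**Hypothesis 1 (Sparse LPN).** For every $c\ge3$ and $\delta\in(0,1/2)$, there is a sequence of families of $M=\lceil h^{c/2-\delta}\rceil$ subsets of $[h]$, each of size $c$, with the following property. Draw $h$ fair bits, take their parity on each subset, and flip each parity independently with probability $1/10$. Circuits of polynomial size distinguish the result from $M$ fair bits only with negligible advantage.

This is a form of the standard conjecture on noisy sparse parities (Feige, 2002; Alekhnovich, 2003; Applebaum et al., 2010). It is used only in part (iii) below.

**Theorem 3 (Lower bounds; proof in Section C.1).** *Fix $c\ge2$.*

1. *(i) For any $T$, every estimator has $\operatorname{err}\ge h/2$ with probability at least $1/2$ on some system in $\mathcal B$.*
2. *(ii) For fixed $w\ge2$ and large $h$, every method of order $w$ has $\operatorname{err}\ge\frac14h^{c/2+c/(2w)}$ with probability at least $1/2$ on some system in $\mathcal B$.*
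3. *(iii) Assume Hypothesis 1, and let $c\ge3$, $\delta\in(0,1/2)$ and $N=2\lceil h^{c/2-\delta}\rceil$. If $T$ is polynomially bounded, every polynomial-time algorithm has $\operatorname{err}\ge N/4$ with probability at least $1/2-o(1)$ on some system in $\mathcal B$ with $N$ observed series.*

Theorems 1 and 3 locate a threshold. If $h\le N^a$ with $a<2/c$, a polynomial-time algorithm makes $o(N)$ errors. For $c\ge3$ and $a>2/c$, Hypothesis 1 rules out such a guarantee.

### 5.2 A statistical benchmark

The following comparison shows that the data in Theorem 3(iii) contain enough information to do much better.

**Proposition 1 (Exhaustive search; proof in Section C.2).** *Consider binary systems satisfying Assumption 1, with uniform $\nu$, $y_j=X^j_t$, every edge visible and $h$ known. An estimator with unrestricted running time has $\operatorname{err}=O(h)$ with probability at least $1-\alpha$, from $T=O(\log(N/\alpha))$ time points.*

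## 6 Related work

**Hidden confounding in time series.** LPCMCI (Gerhardus & Runge, 2020) allows hidden series and returns what conditional independence determines. Under a common hidden driver, that can be very little. Jalali & Sanghavi (2012) recover the graph of a linear system exactly, with sample size logarithmic in $N$, under incoherence conditions. They build on the sparse-plus-low-rank approach of Chandrasekaran et al. (2012), which also underlies linear methods for independent samples (Frot et al., 2019; Yu & Honorio, 2026). Theorem 1 gives up exactness and in return allows nonlinear mechanisms and an arbitrary pattern of hidden edges with bounded in-degree at the observed series.

**Nonlinear confounding.** Measuring a confounder through its other effects is an established idea (Kuroki & Pearl, 2014; Wang & Blei, 2019). Agrawal et al. (2023) use it for nonlinear discovery under pervasive confounding. The closest nonparametric result is that of Mazaheri et al. (2026). They identify generic graphs of degree $\Delta$, up to Markov equivalence, under a confounder with $s$ states, using $N^{O(\Delta^2\log s)}$ rank tests. For $h$ binary confounders, this exponent grows linearly in $h$. Theorem 1 uses the bound $c$ to obtain an exponent free of $h$, with a finite-sample guarantee that holds for all parameter values in the model.

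**Refutation and short cycles.** The threshold $r^{c/2}$ is familiar from parity-check matrices (Naor & Verstraëte, 2008) and from the refutation of random and semirandom constraints (Allen et al., 2015; Guruswami et al., 2022). Splitting tuples in half, and pairing them by Cauchy–Schwarz when $c$ is odd, are ideas from that literature. Korten et al. (2025) and Guruswami et al. (2025) extend refutation to almost independent right-hand sides, and theirs are the results closest to Theorem 2. The main theorem of the latter requires independence of order at least $c\log r$, up to polynomially small error. Theorem 2 pays a factor $r^\delta$ to make both quantities constant. Its count of degenerate closed walks adapts an inequality of Janzer (2023), with degree weights as in Janzer & Sudakov (2024).

**Other borrowed tools.** The analysis of the passes is an energy-increment argument, as in boosting and regularity lemmas (Trevisan et al., 2009). The estimator in Proposition 1 is a tournament in the style of Birgé (2006). The set system in Theorem 3(ii) is the usual random sparse parity-check construction.

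## 7 Discussion and limitations

Within Assumption 1, observing more variables helps long before causal sufficiency is reached. The number of errors is bounded in terms of the number of hidden series, even if every observed pair is confounded. The bound attainable in polynomial time depends on how many hidden series meet in a single mechanism. With two it is nearly linear in $h$. With four it is nearly quadratic, and Hypothesis 1 rules out a smaller power.

**Limitations and open directions.** MBI is not practical. Its running-time exponent is large, and the proved constant in $T$ is doubly exponential in a power of $1/\beta$. The noise floor and moment conditions exclude autoregressions with unbounded conditional means, including linear Gaussian ones. Contemporaneous effects are not covered. The theorem bounds the number of wrong edges but does not say which they are. The lower bounds use parity mechanisms, and restricted classes of mechanisms may admit smaller exponents. Obtaining constants polynomial in $1/\beta$ is the most useful next step.

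## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently refereed.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Section A specifies the constants of the algorithm, and Sections B and C prove every result.

# APPENDIX

## A Algorithm details

Put $\varepsilon=\eta^{k+d}\beta^2/5$. Rounding clips a value to $[-2B\sqrt{k/\varepsilon},\,2B\sqrt{k/\varepsilon}]$ and then moves it by at most $\varepsilon/(4B)$ to a fixed grid of $q\ge2$ points. The remaining constants are defined in this order:

$$\gamma=\frac{\varepsilon}{2q^k},\qquad \lambda=\tfrac12\Big(\frac{\gamma^2}2\Big)^{2\ell},\qquad R=\Big\lceil\frac2{\lambda^2}\Big\rceil,\qquad \vartheta=\frac{\lambda^2}8,\qquad w=(k+1)(4\ell)^{R+1}.$$

They satisfy $\vartheta\le\varepsilon/2$ and $1/R+2\vartheta<\lambda^2$. The number of masks is $\mu=\lceil2^{k+4}\log(2Nn/\alpha)\rceil$, and $m$ is given by Lemma 2.

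By induction on the passes,

$$W_j\subseteq S\cup\{y_l:l<j\}. \tag{3}$$

If all current sets have size at most $s$, every extension has size at most $4\ell(s+k+1)$. Hence every set examined has at most $w$ features.

## B Proofs for Section 4

### B.1 Closed walks

**Lemma 1 (A closed walk with positive mean).** *Let $\ell\ge2$. Let a loopless multigraph have $V$ vertices and at least $DV$ edges, where $D>0$. Let "conflict" be a reflexive symmetric relation on edges such that each edge conflicts with at most $s$ edges at any given vertex. Attach random variables $\xi_e,\zeta_a\in[-1,1]$ to the edges and vertices, with $\mathbb E[\xi_e\zeta_a\zeta_b]\ge\gamma_0>0$ whenever $e$ joins $a$ and $b$. If*

$$2\ell^2\sqrt{sV^{1/\ell}/D}\le\gamma_0^{2\ell}/2, \tag{4}$$

*then some $2\ell$ pairwise non-conflicting edges have $\mathbb E\prod_e\xi_e\ge\gamma_0^{2\ell}/2$.*

*Proof.* Repeatedly delete vertices of degree less than $D$. This removes fewer than $DV$ edges, so a nonempty subgraph of minimum degree at least $D$ remains. Work in that subgraph.

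Give an edge $e$ joining $a$ and $b$ the weight $\omega_e=(\deg a\,\deg b)^{-1/2}$. Give a walk the product of its edge weights. Define symmetric matrices by

$$A_{ab}=\sum_{e\text{ joins }a,b}\omega_e,\qquad \Xi_{ab}=\sum_{e\text{ joins }a,b}\omega_e\xi_e .$$

The total weight of closed walks of length $2\ell$ is $\Omega=\operatorname{tr}A^{2\ell}$. The vector $(\sqrt{\deg a})_a$ is an eigenvector of $A$ with eigenvalue $1$, so $\Omega\ge1$. Hölder's inequality on the eigenvalues gives

$$\operatorname{tr}A^{2\ell-2}\le V^{1/\ell}\Omega^{1-1/\ell}\le V^{1/\ell}\Omega. \tag{5}$$

*The average walk has positive mean.* Let $Z=\operatorname{diag}(\zeta_a)$. The symmetric matrix $\mathbb E[Z\Xi Z]$ is entrywise at least $\gamma_0A$, and $A$ has nonnegative entries. Therefore

$$\gamma_0^{2\ell}\,\Omega\le\operatorname{tr}\big(\mathbb E[Z\Xi Z]\big)^{2\ell}\le\mathbb E\operatorname{tr}(Z\Xi Z)^{2\ell}\le\mathbb E\operatorname{tr}\Xi^{2\ell}. \tag{6}$$

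The second step is Jensen's inequality for the $2\ell$-th power of the Schatten $2\ell$-norm. The third holds because $Z$ has operator norm at most $1$. The right side is the sum, over closed walks, of the weight times $\mathbb E\prod_e\xi_e$.

*Walks with a conflict have little weight.* Fix two positions in the walk. After a rotation they are $1$ and $i$, with $2\le i\le\ell+1$. Split the walk into an edge $e$ from $a$ to $b$, a walk $\pi$ of length $\ell$ from $b$ to $u$, and a walk of length $\ell-1$ from $u$ to $a$. Write $e\sim\pi$ if $e$ conflicts with the edge in position $i$, which lies in $\pi$. The walks with this conflict have total weight $\sum_{e\sim\pi}\omega_e\omega_\pi(A^{\ell-1})_{ua}$. By Cauchy–Schwarz, its square is at most

$$\Big(\sum_{e\sim\pi}\frac{\omega_\pi\,(A^\ell)_{bu}}{\deg b}\Big)\Big(\sum_{e,\pi}\frac{\omega_\pi\,(A^{\ell-1})_{ua}^2}{(A^\ell)_{bu}\,\deg a}\Big).$$

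In the first factor, each $\pi$ has at most $s$ choices of $e$. That factor is thus at most $(s/D)\sum_{b,u}(A^\ell)_{bu}^2=s\Omega/D$.

In the second factor, summing over $\pi$ from $b$ to $u$ cancels $(A^\ell)_{bu}$. Summing over the edges at $a$ then cancels $\deg a$. That factor is thus at most $\sum_{a,u}(A^{\ell-1})_{ua}^2=\operatorname{tr}A^{2\ell-2}$.

There are at most $2\ell^2$ pairs of positions. By (4) and (5), all walks with a conflict have total weight at most $\gamma_0^{2\ell}\Omega/2$. Since $|\xi_e|\le1$, the other walks contribute at least $\gamma_0^{2\ell}\Omega/2$ to the right side of (6). Their total weight is at most $\Omega$, so one of them has the required mean. □

The comparison in (6) is between two traces. Passing through the operator norm would lose a factor $V$, and the mean of the witness would then shrink with the number of hidden series.

### B.2 Proof of Theorem 2

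Put $F=Kr^\delta$, with $K\ge16/\gamma^2$. Discard indices so that $M=\lceil Fr^{c/2}\rceil$.

Each case below builds a bipartite multigraph for Lemma 1 with $\gamma_0=\gamma^2/2$ and

$$V\le4r^c,\qquad s/D\le128/(\gamma^2F).$$

Since $\ell\ge c/\delta$, these bounds give $sV^{1/\ell}/D\le512/(\gamma^2K)$. Hence (4) holds for large $K=K(c,\delta,\gamma)$. Vertices are tuples over $[r]$, and the variable of a vertex is the product of the corresponding $\zeta$'s.

For $I\subseteq[c]$, the *split graph* has one edge for each index $j$. It joins the left vertex $a_I(j)$ to the right vertex $a_{[c]\setminus I}(j)$ and carries $\xi_j$. Each edge conflicts only with itself, so $s=1$. Applied to a split graph, Lemma 1 returns the required set $J$, of size $2\ell$.

*Even $c$.* Take the split graph with $|I|=c/2$. Then $V=2r^{c/2}$, and $D=F/2$ is valid.

*Odd $c$, with many repeated halves.* Partition $\{2,\dots,c\}$ into $I_1$ and $I_2$ of equal size. Call $j$ *$i$-heavy* if at least $F$ indices agree with it on the coordinates $\{1\}\cup I_i$. Suppose that at least $M/4$ indices are $i$-heavy for some $i$. Take their split graph with $I=\{1\}\cup I_i$, omitting isolated vertices. It has at most $M/F$ left vertices and at most $r^{(c-1)/2}\le M/F$ right vertices. Hence $V\le2M/F\le4r^c$, and $D=F/8$ is valid.

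*Odd $c$, remaining case.* At least $M/2$ indices are neither 1-heavy nor 2-heavy. Keep only these, and group them by first coordinate into sets $G_a$. Put $\psi_j=\xi_j\prod_{i\ge2}\zeta_{a_i(j)}$. By Cauchy–Schwarz,

$$\gamma^2|G_a|^2\le\Big(\mathbb E\Big[\zeta_a\sum_{j\in G_a}\psi_j\Big]\Big)^2\le\sum_{j,j'\in G_a}\mathbb E[\psi_j\psi_{j'}].$$

The number of ordered pairs within groups is $\Pi=\sum_a|G_a|^2\ge M^2/(4r)$. Each expectation is at most $1$, so at least $\gamma^2\Pi/2$ pairs have $\mathbb E[\psi_j\psi_{j'}]\ge\gamma^2/2$. The diagonal pairs number at most $M\le\gamma^2\Pi/4$, because $M\ge Kr$. This leaves at least $\gamma^2\Pi/4\ge\gamma^2F^2r^{c-1}/16$ such pairs with $j\ne j'$.

Make each of them an edge from the left vertex $(a_{I_1}(j),a_{I_1}(j'))$ to the right vertex $(a_{I_2}(j),a_{I_2}(j'))$, carrying $\xi_j\xi_{j'}$. Its product with the two vertex variables is $\psi_j\psi_{j'}$. Here $V=2r^{c-1}$, and $D=\gamma^2F^2/32$ is valid.

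Let two edges conflict if they share an index. Fix a vertex and an index, and fix whether that index comes first or second in the pair. The other index then has prescribed coordinates on $\{1\}\cup I_1$ or on $\{1\}\cup I_2$, so it has fewer than $F$ choices. An edge has two indices, so $s=4F$ is valid.

Lemma 1 returns $2\ell$ disjoint pairs, and their union is $J$. □

### B.3 The window law

In a window, let $x$ and $z$ be the exact lagged values of the observed and hidden series, and let $y$ be the vector of bits. Let $P_s$ be the conditional law of window $s$ given everything before it. Put $\bar P=\frac1m\sum_sP_s$. This law depends on the trajectory, and the statements about it below hold for each realization. In the rest of Section B, $\mathbb E$ refers to $\bar P$.

Under each $P_s$, and hence under $\bar P$, the bits $y_j$ are independent given $(x,z)$, with means $f_j$. For a feature set $W$ without $y_j$, it follows that $\mathbb E[y_j\mid W]=\mathbb E[f_j\mid W]$. The least mean squared error of predicting $y_j$ from $W$ is therefore

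$$\rho_j(W)=\mathbb E(y_j-f_j)^2+e_j(W),\qquad e_j(W)=\mathbb E\big(f_j-\mathbb E[f_j\mid W]\big)^2 .$$

For such sets with $W\subseteq W'$, orthogonality gives

$$e_j(W)-e_j(W')=\mathbb E\big(\mathbb E[y_j\mid W']-\mathbb E[y_j\mid W]\big)^2. \tag{7}$$

Let $g_j$ be $f_j$ evaluated at the rounded values of all its parents, including the hidden ones. By the second-moment bound, some parent is clipped with probability at most $\varepsilon/4$. Otherwise $|f_j-g_j|\le\varepsilon/4$. Hence

$$\mathbb E|f_j-g_j|\le\varepsilon/2. \tag{8}$$

**Lemma 2 (Uniform accuracy).** *For some $m=O(\log(N/\alpha))$, with probability at least $1-\alpha/2$, $|\hat\rho_j(W)-\rho_j(W)|\le\vartheta$ for all $j$ and all sets $W$ of at most $w$ features without $y_j$.*

*Proof.* Fix at most $w+1$ features and a value for each. The empirical frequency of this event, minus its $\bar P$-probability, is an average of $m$ martingale differences in $[-1,1]$. By Azuma's inequality, it exceeds $\vartheta/q^{w+1}$ in absolute value with probability at most $2\exp(-m\vartheta^2/(2q^{2w+2}))$. There are at most $((n+N+1)q)^{w+1}$ such events.

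After a union bound, the empirical law and the $\bar P$-law of each $(W,y_j)$ are within $\vartheta$ in $\ell_1$ distance. Optimal predictors take values in $[0,1]$, and so do their losses. The two minima therefore differ by at most $\vartheta$. □

**Lemma 3 (Visible parents cannot be replaced).** *If $(v,j)$ is visible and $W$ contains neither $v$ nor $y_j$, then $e_j(W)\ge5\varepsilon$.*

*Proof.* Fix a window $s$. Consider the parents of $X^j_t$ and the children of $x_v$ in the window, including children at the last time. These are at most $k+d$ variables. Let $P'$ be the law obtained from $P_s$ by drawing each of them from $\nu$ instead of from its kernel. By Assumption 1(c), $P_s\ge\eta^{k+d}P'$.

Under $P'$, the parents of $j$ are independent with law $\nu$. No other variable depends on $x_v$, so $x_v$ is independent of all the others jointly. Every function of $W$ therefore has mean squared distance at least $\beta^2$ from $f_j$ under $P'$. Under $P_s$ that distance is at least $\eta^{k+d}\beta^2=5\varepsilon$. Average over $s$. □

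### B.4 Proof of Theorem 1

Fix a realization in the event of Lemma 2. Then $\bar P$ is a fixed law, and for each mask the sets computed by MBI are fixed sets. Put $r=qhL+1$, and take $K$ from Theorem 2.

**Lemma 4 (Few targets stay poorly predicted).** *For every mask $S$, fewer than $RKr^{c/2+\delta}$ targets have both $O_j\subseteq S$ and $e_j(W_j(S))>\varepsilon$.*

*Proof.* Suppose otherwise. Each $W_j$ only grows, so $e_j(W_j)\in[0,1]$ never increases. Each target therefore has a pass in which $e_j(W_j)$ falls by at most $1/R$. At least $Kr^{c/2+\delta}$ of the targets in question share such a pass. Call their set $\mathcal J$, and let $W_j$ denote the sets at the start of that pass.

MBI picks an extension of least empirical risk. By Lemma 2, every $j\in\mathcal J$ and every extension $W'$ of $W_j$ thus satisfy

$$e_j(W_j)-e_j(W')\le1/R+2\vartheta<\lambda^2. \tag{9}$$

For $j\in\mathcal J$, put $\hat f_j=\mathbb E[y_j\mid W_j]$. Then

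$$\mathbb E[(y_j-\hat f_j)f_j]=\mathbb E[(f_j-\hat f_j)f_j]=e_j(W_j)>\varepsilon .$$

By (8), $\mathbb E[(y_j-\hat f_j)g_j]>\varepsilon/2$. The function $g_j$ is a combination, with coefficients in $[0,1]$, of the indicators of at most $q^k$ configurations of the rounded parents. For one of these indicators, the product with $y_j-\hat f_j$ has mean at least $\gamma$.

Factor that indicator as $I_j$ times at most $c$ further indicators. Here $I_j$ depends only on the features in $O_j$, and each further indicator says that one lagged hidden variable rounds to a given value. Put $\xi_j=(y_j-\hat f_j)I_j$. Let $\zeta_1,\dots,\zeta_r$ be the $qhL$ possible hidden indicators together with the constant $1$, which pads shorter products.

Theorem 2 gives $J\subseteq\mathcal J$ with $1\le|J|\le4\ell$ and $\mathbb E\prod_{l\in J}\xi_l\ge\lambda$. Let $j=\max J$. Let $W'$ be the extension (2) with this $J$ and with $U=\bigcup_{l\in J}O_l\subseteq S$. By (3), $y_j\notin W'$.

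The variable $G=I_j\prod_{l\in J\setminus\{j\}}\xi_l$ is a function of $W'$, and $|G|\le1$. Using (7),

$$\lambda\le\mathbb E[(y_j-\hat f_j)G]=\mathbb E\big[(\mathbb E[y_j\mid W']-\hat f_j)\,G\big]\le\sqrt{e_j(W_j)-e_j(W')}.$$

This contradicts (9). □

*Proof of Theorem 1.* If $n\le k$, there are at most $k^2$ candidate edges and the bound is trivial. Otherwise every target has a source that is not its parent.

For a pair $j$ and $v\notin O_j$, a mask satisfies $O_j\subseteq S$ and $v\notin S$ with probability at least $2^{-k-1}$. By Chernoff's bound and the choice of $\mu$, with probability at least $1-\alpha/2$ every such pair has at least $2^{-k-2}\mu$ masks of this kind. Assume this event too.

Call $j$ *good* if, for every $v\notin O_j$, some drawn mask has $v\notin S$ and $e_j(W_j(S))\le\varepsilon$. A target that is not good is counted in Lemma 4 for at least $2^{-k-2}\mu$ masks. Double counting shows that at most $2^{k+2}RKr^{c/2+\delta}$ targets are not good.

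Let $j$ be good. Since $2\vartheta\le\varepsilon$, every mask with $e_j(W_j(S))\le\varepsilon$ is retained. Each non-parent is absent from one such mask, so by (3) it is not reported.

At least one mask has $e_j(W_j(S))\le\varepsilon$. Every retained mask therefore has

$$e_j(W_j(S))\le\varepsilon+2\varepsilon+2\vartheta\le4\varepsilon .$$

By Lemma 3, every retained set contains every visible parent. So $j$ contributes no error.

Any other target contributes at most $w$ false edges and $k$ missed edges. Hence

$$\operatorname{err}(\hat E)\le(w+k)\,2^{k+2}RK\,(qhL+1)^{c/2+\delta}\le Ch^{c/2+\delta}.$$

For each mask and pass there are at most $N^{4\ell}(n+1)^{4\ell k}$ pairs $(J,U)$, and each costs $O(m)$ operations. This gives the stated running time. □

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Let $\mathcal H$ be a family of $M$ nonempty subsets of $[h]$, each of size at most $c$. Let the hidden series consist of independent fair bits, and let $\chi^e_t$ be their parity on $e\in\mathcal H$ at time $t$. Define two stationary systems in $\mathcal B$, each with observed series $X^e$ and $Y^e$ for $e\in\mathcal H$.

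- In the *confounded* system, $X^e_t$ is $\chi^e_{t-1}$ and $Y^e_t$ is $\chi^e_{t-2}$, each flipped independently with probability $1/4$. Here $E^\star$ is empty.
- In the *direct* system, $X^e_t$ is a fair bit, and $Y^e_t$ is $X^e_{t-1}$ flipped with probability $3/8$. Here $E^\star$ has $M$ edges, each of strength $1/64$.

In the first system $\operatorname{err}=|\hat E|$, and in the second $\operatorname{err}\ge M-|\hat E|$. Suppose the probability of $|\hat E|\ge M/2$ differs by at most $\epsilon$ between them. Then in one of them

$$\Pr(\operatorname{err}\ge M/2)\ge(1-\epsilon)/2. \tag{10}$$

Consider the channel that maps a bit $b$ to $(b,b)$ with probability $5/8$, and otherwise to a uniformly chosen pair of unequal bits.

Suppose its input is a bit $\chi$ flipped with probability $1/10$. Both outputs then equal $\chi$ with probability $9/16$, both differ from it with probability $1/16$, and each mixed outcome has probability $3/16$. This is the law of $(X^e_t,Y^e_{t+1})$ given $\chi^e_{t-1}=\chi$ in the confounded system.

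On a fair input, the channel produces the law of that pair in the direct system. So any collection of pairs has the same law in both systems if its parities are independent fair bits.

*(i)* Let $\mathcal H$ consist of the $h$ singletons. All parities are independent, the observed laws coincide, and (10) applies with $\epsilon=0$.

*(ii)* Draw $M'=\lceil h^{c/2+c/(2w)}\rceil$ independent uniform $c$-subsets. Call a nonempty subfamily *even* if it covers each point an even number of times. An even subfamily of size $u$ lies inside a set of $\lfloor cu/2\rfloor$ points. Hence $u$ given subsets are even with probability at most $h^{cu/2}(cu/h)^{cu}$.

The expected number of even subfamilies of size at most $w$ is therefore at most

$$\sum_{u\le w}(cu)^{cu}\big(M'h^{-c/2}\big)^u=O(h^{c/2})=o(M').$$

Choose an outcome with at most that many, and delete one member of each. For large $h$, at least $M'/2$ subsets remain. Any $w$ of their parities are linearly independent over $\mathbb F_2$, and so are independent fair bits. Parities at different times are independent as well. All marginals of order $w$ thus agree in the two systems, and (10) applies with $\epsilon=0$.

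*(iii)* Take $\mathcal H$ from Hypothesis 1. Given $\mathcal H$, the noisy parity vector can be sampled efficiently. By a hybrid argument, which loses a factor $T+1$, polynomial-size circuits have negligible advantage in telling $T+1$ independent copies of it from fair bits.

Apply the channel to every bit, and use the copy with index $t\in\{0,\dots,T\}$ as $(X^e_t,Y^e_{t+1})_{e\in\mathcal H}$. Noisy parities produce a trajectory of the confounded system, and fair bits produce a trajectory of the direct system. For a polynomial-time algorithm, (10) therefore applies with negligible $\epsilon$ and $M=N/2$. □

### C.2 Proof of Proposition 1

If $h>N$, the empty graph has at most $kh$ errors. Assume $h\le N$, and use $m$ windows as before, without rounding. Put

$$p=\eta/2,\qquad \kappa=p^{2k}\beta^2/16,\qquad M_0=\lceil2hL/\kappa\rceil,\qquad M_1=2(4kd+1)M_0 .$$

**The estimator.** An *explanation* $\mathcal E$ has a binary array with $hL$ rows and $m$ columns, which conjectures the hidden values. It also assigns to each target $j$ at most $k$ inputs, namely a set $O_j(\mathcal E)$ of sources and some rows of the array. Its loss $\Lambda_j(\mathcal E)$ is the least sum of squared errors of any table that predicts $y_j$ from those inputs.

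A target $j$ *favors* $\mathcal E'$ over $\mathcal E$ if either

- (I) $\Lambda_j(\mathcal E')\le\Lambda_j(\mathcal E)-\kappa m$, or
- (II) $O_j(\mathcal E)\not\subseteq O_j(\mathcal E')$ and $\Lambda_j(\mathcal E')\le\Lambda_j(\mathcal E)+\kappa m$.

An explanation *stands* if no rival is favored over it by $M_1$ or more targets. The estimator returns the graph of any standing explanation, or the empty graph if there is none.

If $O_j(\mathcal E)\ne O_j(\mathcal E')$, then $j$ favors at least one of the two over the other. Two standing explanations therefore differ at fewer than $2M_1$ targets, and on fewer than $4kM_1=O(h)$ edges. It remains to show that the true explanation stands with probability at least $1-\alpha$. Its loss at $j$ is at most $\Lambda^\star_j=\sum_s(y_{j,s}-f_{j,s})^2$.

**A deviation bound.** Fix an array, a set $J$ of $M_0$ targets, and inputs and prediction tables for those targets. Let $\Lambda'_j$ be the resulting sum of squared errors. Let $\Delta_{j,s}$ be the prediction minus $f_{j,s}$, and put $\Sigma=\sum_{j\in J}\sum_s\Delta_{j,s}^2$.

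Each term of $\Lambda'_j-\Lambda^\star_j$ equals $\Delta^2-2\Delta(y-f)$. The value $\Delta$ is determined before $y$ is drawn, and the targets are conditionally independent. Hoeffding's lemma bounds the conditional mean of $e^{2\Delta(y-f)}$ by $e^{\Delta^2/2}$. Iterating and applying Markov's inequality gives

$$\Pr\Big(\sum_{j\in J}(\Lambda'_j-\Lambda^\star_j)\le\Sigma/2-M_0\kappa m\Big)\le e^{-M_0\kappa m}. \tag{11}$$

If the truth does not stand, some rival is favored by at least $M_1/2$ targets of one type. For type (I), any $M_0$ of them produce the event in (11).

**Type (II).** For each of these targets, choose a true observed parent $v_j$ that the rival omits. For $l\ne j$, draw an arrow from $j$ to $l$ if $v_l$ is a true parent or a rival input of $j$. Out-degrees are at most $2kd$, so the underlying graph is $(4kd+1)$-colorable and has an independent set $J$ of size $M_0$.

The *context* of $j\in J$ consists of its true parents other than $v_j$, together with its rival sources. It has at most $2k-1$ variables. The sources $v_j$ for $j\in J$ are distinct, and none lies in any of these contexts. By visibility, the context of $j$ has a pattern under which flipping $v_j$ changes $f_j$ by at least $2\beta$.

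By Assumption 1(c), the process can be generated from independent labels. Each variable is forced to $0$ with probability $p$, is forced to $1$ with probability $p$, and is otherwise drawn from the remainder of its kernel.

Let $\mathcal G$ be the event that every pattern on at most $2k-1$ lagged variables is forced in at least $p^{2k-1}m/2$ windows. By Chernoff's bound,

$$\Pr(\mathcal G^c)\le(4n+1)^{2k}e^{-p^{2k-1}m/8}.$$

Fix the array, the set $J$, the inputs, the tables and the sources $v_j$. When the pattern of $j$ is forced in window $s$, the rival's prediction is a fixed number. One of the two values of $v_j$ then makes $|\Delta_{j,s}|\ge\beta$.

Condition on the labels of all variables other than the $v_j$. These labels determine the pairs $(j,s)$ with a forced pattern, and on $\mathcal G$ there are at least $M_0p^{2k-1}m/2$ such pairs. In each, $v_j$ is forced to the unfavorable value with probability $p$, independently. By Chernoff's bound, the probability that $\mathcal G$ holds and this happens fewer than $M_0p^{2k}m/4$ times is at most $e^{-M_0\kappa m}$.

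Otherwise, on $\mathcal G$, $\Sigma\ge4M_0\kappa m$. Type (II) then implies

$$\sum_{j\in J}(\Lambda'_j-\Lambda^\star_j)\le M_0\kappa m\le\Sigma/2-M_0\kappa m,$$

which is the event in (11).

**Union bound.** There are $2^{hLm}\le e^{M_0\kappa m/2}$ arrays. The entries of an optimal table can be taken to be ratios of integers between $0$ and $m$. A target, its omitted parent, its inputs and its table thus have at most $Nk(2n+1)^k(m+1)^{2^{k+1}}$ choices. For a suitable $m=O(\log(N/\alpha))$, this count is at most $e^{\kappa m/4}$, and the truth fails to stand with probability at most $\Pr(\mathcal G^c)+3e^{-M_0\kappa m/4}\le\alpha$. □
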